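# Private Counting from Anonymous Messages with Communication Overhead Sublinear in $1/\varepsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffled model of differential privacy (DP), $n$ users can sum their bits almost as accurately as a trusted curator while each sends $1+o(1)$ bits in expectation. For $(\varepsilon,\delta)$-DP and Discrete Laplace error with parameter $(1-\gamma)\varepsilon$, Ghazi, Kumar, Manurangsi and Pagh bounded the $o(1)$ overhead by $O\big(\frac{\log^2(1/\delta)}{\gamma\varepsilon^2n}\big)$. A follow-up work reduced it to $O\big(\frac{\log(1/\delta)}{\gamma\varepsilon n}\big)$. We obtain the same privacy and the same error distribution with an overhead of
$$O\left(\frac{\log(1/\delta)}{n}\left(\frac1{(\gamma\varepsilon)^{2/3}}+\frac{\log(e/\varepsilon)}{\gamma}\right)\right)$$
messages. The bound also holds for bits if the factor $\log(e/\varepsilon)$ is squared.

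For small $\delta$ and large $n$, the message bound is optimal in all four parameters among protocols whose analyzer adds up the messages. For fixed $\gamma$, and $\delta$ small enough in terms of $\varepsilon$, it is optimal for arbitrary analyzers. We also answer an open question of Ghazi et al. on protocols that send a single message in expectation.

## 1. Introduction

Differential privacy (Dwork et al., 2006) limits what the output of a computation reveals about any one participant. Its cost in accuracy depends on whom the participants trust. In the *central* model a curator sees the data and can release a count with error $O(1/\varepsilon)$. The Discrete Laplace mechanism is the optimal $\varepsilon$-DP way of doing so (Ghosh et al., 2012). In the *local* model nobody is trusted, and the error grows as $\sqrt n$ (Chan et al., 2012).

**Shuffled Privacy Model.** The shuffled model (Bittau et al., 2017; Erlingsson et al., 2019; Cheu et al., 2019) assumes only an anonymous channel. The analyzer learns which messages were sent, but not who sent them. Every message must be encrypted and routed separately, so the number of messages is a main cost of a protocol.

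**Summation.** In *binary summation*, user $i$ holds $x_i\in\{0,1\}$ and the analyzer estimates $\sum_ix_i$. Randomized Response uses one message and has mean squared error (MSE) $O(\log(1/\delta)/\varepsilon^2)$ (Cheu et al., 2019). Protocols built on the split-and-mix procedure of Ishai et al. (2006) reach central accuracy with several $O(\log n)$-bit messages per user (Balle et al., 2020; Ghazi et al., 2020c). Under pure DP, Ghazi et al. (2024) reach near-central accuracy with $\tilde O(\log n/\varepsilon)$ expected messages.

**Communication Overhead.** The *overhead* of a protocol is the expected communication of a user, maximized over the two inputs, minus one. Our starting point is Theorem 1 of Ghazi, Kumar, Manurangsi and Pagh (2020b). It gives error $\mathrm{DLap}((1-\gamma)\varepsilon)$ with overhead $O\big(\frac{\log^2(1/\delta)}{\gamma\varepsilon^2n}\big)$. To our knowledge, the best bound since then is
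$$O\left(\frac{\log(1/\delta)}{\gamma\varepsilon n}\right),\tag{1}$$
due to Ghazi, Kumar, Manurangsi, Pagh and Sinha (2021, Theorem 2 with $\Delta=1$).

The factor $1/\varepsilon$ in (1) looks unavoidable. The analyzer can count the messages that stand for the input $1$, and hiding a count takes noise of magnitude $1/\varepsilon$. We show that this factor can nevertheless be reduced polynomially.

### 1.1 Main Results

**Theorem 1 (Binary Summation Protocol).** *Let $n\ge1$, $\varepsilon\in(0,1]$ and $\delta,\gamma\in(0,1/2)$. Binary summation has an $(\varepsilon,\delta)$-DP shuffled protocol whose error on every dataset is distributed as $\mathrm{DLap}((1-\gamma)\varepsilon)$. On either input, a user sends in expectation at most*
$$1+O\left(\frac{\log(1/\delta)}{n}\left(\frac1{(\gamma\varepsilon)^{2/3}}+\frac{\log(e/\varepsilon)}{\gamma}\right)\right)\ \text{messages}$$
*and at most*
$$1+O\left(\frac{\log(1/\delta)}{n}\left(\frac1{(\gamma\varepsilon)^{2/3}}+\frac{\log^2(e/\varepsilon)}{\gamma}\right)\right)\ \text{bits}.$$

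For every $\gamma$, both overheads are smaller than (1) by a factor $\Omega(\varepsilon^{-1/3})$. For $\gamma\le\varepsilon^2$ the factor is $\tilde\Omega(1/\varepsilon)$. For example, take $\varepsilon=\gamma=n^{-1/2}$ and $\delta=1/\mathrm{poly}(n)$. Then (1) is $O(\log n)$, while our overhead is $O(n^{-1/3}\log n)$. For constant $\varepsilon$, including $1<\varepsilon\le O(1)$, we claim no gain over (1).

The protocol differs from its predecessors in two visible ways. It uses a prefix-free code in which some rarely sent messages have $O(\log(e/\varepsilon))$ bits. Also, a user holding $0$ sends about one bit in expectation, where earlier such a user was almost silent. The improvement is therefore in the maximum over inputs, which is the quantity that the earlier theorems bound.

We next show that the bound is the right one. Call a protocol *summing* if each possible message has a real value and the analyzer outputs the sum of the values it receives. The alphabet and the randomizer are unrestricted. Our protocol is summing, as are the two that it improves.

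**Theorem 2 (Lower Bound for Summing Protocols).** *There is a constant $C$ for which the following holds. Let $\varepsilon\in(0,1]$, $\gamma\in(0,1/2)$, $0<\delta\le(\gamma\varepsilon)^C$ and $n\ge(\log(1/\delta)/(\gamma\varepsilon))^C$. Every $(\varepsilon,\delta)$-DP summing protocol with error $\mathrm{DLap}((1-\gamma)\varepsilon)$ on every dataset has message overhead*
$$\Omega\left(\frac{\log(1/\delta)}{n}\left(\frac1{(\gamma\varepsilon)^{2/3}}+\frac{\log(e/\varepsilon)}{\gamma}\right)\right).$$

The exponent $2/3$ remains necessary when the analyzer is arbitrary and only the MSE is constrained.

**Theorem 3 (Lower Bound for General Protocols).** *There is a constant $c>0$, and for each $\varepsilon\in(0,1]$ a number $C_\varepsilon$, for which the following holds. Let $\alpha\ge1$, $\log(1/\delta)\ge C_\varepsilon\alpha$ and $n\ge C_\varepsilon\log(1/\delta)$. Every $(\varepsilon,\delta)$-DP protocol with MSE at most $\alpha$ has message overhead at least $c\log(1/\delta)/(\varepsilon^{2/3}n)$.*

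Ghazi et al. (2020b) proved that single-message protocols have MSE $\Omega(\log n)$. They asked for a lower bound when the number of messages is one only in expectation. The first step in the proof of Theorem 3 provides it.

**Corollary 4 (Expected Single-Message Protocols).** *Let $\varepsilon\le O(1)$ and $\delta=n^{-\Omega(1)}$. An $(\varepsilon,\delta)$-DP protocol that sends at most one message in expectation on each input has MSE $\Omega(\log n)$.*

### 1.2 Overview of Techniques

This subsection is informal. Write $\eta=\gamma\varepsilon$ and $L=\log(1/\delta)$. The noisy sum uses $\varepsilon-\eta$ of the privacy budget, so everything else the analyzer sees may cost only $\eta$.

Ghazi et al. (2020b) hide this remaining information under a *flood* of message groups that sum to zero. A negative binomial flood of expected size $L/\theta$ has a mass function whose logarithm has slope $O(\theta)$, outside an event of probability $\delta$. One user shifts a count by one, which forces $\theta\approx\eta$. This accounts for (1).

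**Matching the Means.** A user holding $1$ sends the message $1$. We let a user holding $0$ send, with probability about $1/K$, a *burst* of $K$ messages $1$ and one message $-K$. The burst sums to zero and causes no error. The expected number of $1$'s is now almost the same for both inputs, so that count leaks only at second order, about $\theta^2K$. The count of $-K$'s leaks at first order, but only $\theta/K$. Both losses equal $\eta$ when $K=\eta^{-1/3}$ and $\theta=\eta^{2/3}$.

**Encoding the Noise.** Sending the Laplace noise in unary is now too expensive. We write it as a Poisson collection of jumps and split the residue of each jump modulo $K$ into two additive shares, as in split-and-mix. Adding one to a jump then changes the expected message counts by only $O(1/K)$. We flood the resulting alphabet using zero-sum atoms and an integer change of basis, a method of Ghazi et al. (2021).

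**Coupling the Jumps.** Given their total, the positive jumps are distributed as the cycle lengths of a uniform permutation (Shepp & Lloyd, 1966). We compensate for a changed input by inserting one element into this permutation, as in the Chinese restaurant process (see Pitman, 2006). Usually this lengthens an existing jump. Occasionally it creates a new jump, which we hide among encodings of zero. This step accounts for the term $\log(e/\varepsilon)/\gamma$.

**Lower Bounds.** Suppose that a user holding $0$ sends something with probability $\beta$. If $\beta$ is small, the number of messages this user sends has a small mean or a large spread, and the total count leaks. If $\beta$ is large, such users are often recognizable. The two effects balance at $\beta=\eta^{1/3}$. For summing protocols we measure both by exponential tilting, which is related to the moment generating function argument of Ghazi et al. (2020a) for pure DP. For general protocols we use a second-moment argument.

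### 1.3 Organization

Section 2 fixes notation. Section 3 states the flooding lemma, and Section 4 presents the protocol. Section 5 lists open questions. Appendix A completes the proof of Theorem 1. Appendix B proves Theorem 3 and Corollary 4, and Appendix C proves Theorem 2.

## 2. Preliminaries

Logarithms are natural. Throughout,
$$L=\log(1/\delta),\quad H=\log(e/\varepsilon),\quad \eta=\gamma\varepsilon,\quad \varepsilon'=\varepsilon-\eta,\quad p=e^{-\varepsilon'}.$$

We write $P\approx_{a,\delta}Q$ if $P(E)\le e^aQ(E)+\delta$ and $Q(E)\le e^aP(E)+\delta$ for all events $E$. We use the same notation for random variables. The relation is preserved by common post-processing and by taking mixtures with common weights. It can also be chained:
$$P_{i-1}\approx_{a_i,\delta_i}P_i\ \ (1\le i\le m)\quad\Longrightarrow\quad P_0\approx_{a,\ e^a\sum_i\delta_i}P_m,\quad\text{where } a=\textstyle\sum_ia_i.\tag{2}$$

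**Shuffled Model.** All users independently run the same randomizer, with private coins. On input $x$ it outputs a finite multiset $R_x$ over a countable alphabet. We identify multisets with their count vectors, so $+$ denotes union. The *view* is the union of the $n$ outputs, and the analyzer computes its estimate from the view. The protocol is *$(\varepsilon,\delta)$-DP* if the views on any two datasets differing in one input satisfy $\approx_{\varepsilon,\delta}$. Its MSE is the maximum over datasets.

**Distributions.** $\mathrm{DLap}(a)$ has mass proportional to $e^{-a|k|}$ at $k\in\mathbb Z$. $\mathrm{NB}(r,q)$ has mass $\binom{k+r-1}{k}(1-q)^rq^k$ at $k\ge0$. It is the law of a sum of $n$ independent $\mathrm{NB}(r/n,q)$ variables. The mean of $\mathrm{NB}(r,e^{-\theta})$ is at most $r/\theta$.

For summable rates $\omega(k)\ge0$ on the nonzero integers, $\mathrm{CP}(\omega)$ is the law of $\sum_kkN_k$, where the $N_k\sim\mathrm{Poi}(\omega(k))$ are independent. We say that there are $N_k$ *jumps* of size $k$. Let
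$$\nu(k)=p^{|k|}/|k|,\qquad\text{so that}\qquad \sum_{k\neq0}\nu(k)=2\log\frac1{1-p}=O(H).$$
For $\omega=\nu$ and any $(n_k)_{k\ge1}$ with $\sum_kkn_k=d$,
$$\Pr[N_k=n_k\text{ for all }k\ge1]=(1-p)p^d\prod_{k\ge1}\frac1{k^{n_k}n_k!}.$$
By Cauchy's formula, the product is the probability that a uniform permutation of $d$ elements has $n_k$ cycles of length $k$ for each $k$. This gives the following classical fact.

**Observation 5.** *Under the rates $\nu$, the totals $G^+=\sum_{k\ge1}kN_k$ and $G^-=\sum_{k\ge1}kN_{-k}$ are independent $\mathrm{NB}(1,p)$ variables. Hence $\mathrm{CP}(\nu)=\mathrm{DLap}(\varepsilon')$. Given $G^+=d$, the positive jumps are distributed as the cycle lengths of a uniform permutation of $d$ elements. The same holds for the magnitudes of the negative jumps given $G^-$.*

## 3. Flooding with Matched Means

Ghazi et al. (2020b) showed that negative binomial noise hides a bounded deterministic shift. We need a version for random shifts, in which the first-order cost depends only on the means.

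**Lemma 6.** *Let $Z=(Z_s)$ be a finite vector of independent variables $Z_s\sim\mathrm{NB}(r_s,e^{-\theta_s})$, with integers $r_s\ge16$ and $0<\theta_s\le1/2$. Put $\|x\|=\sum_s\theta_s|x_s|$. Let $X,X'$ be random integer vectors, independent of $Z$, that always satisfy $\|X\|,\|X'\|\le1$. Then $X+Z\approx_{a,\delta'}X'+Z$, where*
$$a=O\big(\|\mathbb EX-\mathbb EX'\|+\mathbb E\|X\|^2+\mathbb E\|X'\|^2\big),\qquad\delta'=\sum_se^{-r_s/5}.$$

## 4. The Balanced Correlated Mechanism

Let
$$b=\max\Big\{2,\ \big\lfloor\min\{\eta^{-1/3},1/\varepsilon\}^{1/6}\big\rfloor\Big\},\qquad K=b^6.$$
Then $K=\Theta(\min\{\eta^{-1/3},1/\varepsilon\})$, and so
$$\eta K^3=O(1),\qquad\frac1{\eta K}=O\Big(\eta^{-2/3}+\frac1\gamma\Big),\qquad\log K=O(H).\tag{3}$$

**Alphabet.** The messages are integers, which we arrange in a tree. Let $u_i=(-b)^i$ for $0\le i\le6$. The root is $u_0=1$. For $i\le5$, the children of $u_i$ are $-ju_i$ for $1\le j\le b$. The last of these is $u_{i+1}$. The other $b-1$ are leaves, called the *digits of level $i$*. The only child of $u_6=K$ is the leaf $-K$. All these integers are distinct, because the children of $u_i$ have sign $(-1)^{i+1}$ and magnitude in $[b^i,b^{i+1}]$.

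For a symbol $s=-ju$ with parent $u$, the *atom* $A_s$ consists of one copy of $s$ and $j$ copies of $u$. Every atom sums to zero.

We use a prefix-free code with one bit for the symbol $1$, two bits for $-K$, $O(1)$ bits for each of $u_1,\dots,u_6$, and $O(\log b)$ bits for each digit.

**Signal.** $\mathrm{Sig}(1)$ is the single message $1$. With probability $1/(K+2)$, $\mathrm{Sig}(0)$ is the *burst*, which consists of $K$ copies of $1$ and one copy of $-K$. Otherwise $\mathrm{Sig}(0)$ is empty. Thus $\mathrm{Sig}(x)$ always sums to $x$. In expectation it has exactly one bit and at most one message.

**Encoding an Integer.** Let
$$I=\Big\{-\sum_{i=0}^5j_iu_i\ :\ 0\le j_i<b\Big\}.$$
Replacing $j_i$ by $b-1-j_i$ for even $i$ turns these sums into ordinary base-$b$ expansions plus a constant. So $I$ consists of $K$ consecutive integers, one of which is $0$, and each has a unique representation. The nonzero terms $-j_iu_i$ of this representation are its *digits*.

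For $a\in\mathbb Z$, the random multiset $\mathrm{Enc}(a)$ is sampled as follows.

1. Pick $y\in I$ uniformly.
2. Let $y'\in I$ be congruent to $a-y$ modulo $K$, and let $t=(a-y-y')/K$.
3. Output the digits of $y$, the digits of $y'$, and $|t|$ copies of $\mathrm{sign}(t)K$.

This multiset sums to $a$. Both $y$ and $y'$ are uniform on $I$, and $|t-a/K|<2$.

**Parameters.** Let $\kappa>0$ be a sufficiently small absolute constant. Set $r=\lceil L/\kappa\rceil$ and $\tau=\kappa\gamma/H$, and give each symbol $s\ne1$ the following parameters.

| symbol $s$ | $\theta_s$ | $r_s$ |
|---|---|---|
| $-K$ | $\kappa\eta K$ | $r$ |
| $u_1,\dots,u_6$ | $\kappa\eta Kb$ | $r$ |
| a digit | $\kappa\eta Kb^3$ | $rb$ |

> **Algorithm 1: Randomizer on input $x$.**
> 1. Send $\mathrm{Sig}(x)$.
> 2. For each integer $k\ne0$, send $\mathrm{Poi}(\nu(k)/n)$ independent samples of $\mathrm{Enc}(k)$.
> 3. For each symbol $s\ne1$, send $\mathrm{NB}(r_s/n,e^{-\theta_s})$ copies of $A_s$.
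> 4. Send $\mathrm{NB}(r/n,e^{-\tau})$ independent samples of $\mathrm{Enc}(0)$.

> **Algorithm 2: Analyzer.** Output the sum of all messages.

All random choices are independent. Step 2 sends finitely many messages because $\nu$ is summable.

**Accuracy.** Steps 3 and 4 contribute zero to the sum. Over all users, Step 2 produces jumps with rates $\nu$. Observation 5 therefore gives the error.

**Observation 7.** *On every dataset, the error is distributed as $\mathrm{DLap}(\varepsilon')$.*

**Expected Communication.** We bound the expected cost of Steps 2–4, summed over the users.

- A sample of $\mathrm{Enc}(k)$ has at most $12$ digits and at most $|k|/K+2$ messages $\pm K$. So Step 2 costs $O(H+\frac1{\varepsilon K})$ messages and $O(H^2+\frac1{\varepsilon K})$ bits.
- The atom $A_{-K}$ has $O(1)$ bits, every other atom has $O(b)$ bits, and there are fewer than $6b$ digits. So the number of bits, and hence of messages, in Step 3 is
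$$O\Big(\frac r{\eta K}+b\cdot\frac r{\eta Kb}+b^2\cdot\frac{rb}{\eta Kb^3}\Big)=O\Big(\frac L{\eta K}\Big).$$
- Step 4 sends at most $r/\tau$ encodings in expectation. It costs $O(LH/\gamma)$ messages and $O(LH^2/\gamma)$ bits.

Each user bears a $1/n$ share of these costs, so (3) gives the following.

**Observation 8.** *The overhead is $O(\frac Ln(\eta^{-2/3}+H/\gamma))$ messages and $O(\frac Ln(\eta^{-2/3}+H^2/\gamma))$ bits.*

**Privacy.** In the privacy analysis, the constants in $O(\cdot)$ do not depend on $\kappa$. Let $F$ be the union of all messages sent in Step 3, and let $W$ be the union of those sent in Step 4. The first lemma says that one unit can be moved cheaply between the signal and a jump.

**Lemma 9.** *There are $\eta_1=O(\kappa\eta)$, $\tau_1=O(\tau)$ and $\delta_1=O(e^{-r/5})$ such that*

*(a) $\mathrm{Sig}(1)+\mathrm{Enc}(a)+F\ \approx_{\eta_1,\delta_1}\ \mathrm{Sig}(0)+\mathrm{Enc}(a+1)+F$ for every $a\in\mathbb Z$;*

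*(b) $W\approx_{\tau_1,\delta_1}W+\mathrm{Enc}(0)$.*

Now fix the inputs of all users but one. Let $\mu^x_{d,m}$ be the law of the view when the remaining user holds $x$, conditioned on the Step 2 jump totals of all users being $G^+=d$ and $G^-=m$.

**Lemma 10.** *There is $\delta_2=O(e^{-r/5})$ such that, for all $d,m\ge0$,*
$$\mu^1_{d,m}\approx_{\eta_1+\frac{2\tau_1}{d+1},\,\delta_2}\mu^0_{d+1,m}\qquad\text{and}\qquad\mu^0_{d,m}\approx_{\eta_1+\frac{2\tau_1}{m+1},\,\delta_2}\mu^1_{d,m+1}.$$

**Theorem 11.** *Algorithm 1 is $(\varepsilon,\delta)$-DP in the shuffled model.*

**Proof Overview.** Raising $G^+$ by one costs $\varepsilon'$, and Lemma 10 adds $\eta_1+2\tau_1/(d+1)$. For small $d$ the last term can far exceed $\eta$. However, Lemma 10 also shows that raising both totals by up to $1/\varepsilon$ changes the law of the view by only a constant factor. So we may average the last term over $1/\varepsilon$ consecutive values of $d$. The average is $O(\tau_1\varepsilon H)=O(\kappa\eta)$.

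Theorem 1 follows from Observations 7 and 8 and Theorem 11.

## 5. Conclusions and Open Questions

Matching the expected message counts of the two inputs lowers the overhead of near-central counting by a polynomial factor in $1/\varepsilon$. The resulting number of messages is optimal for summing protocols.

Several questions remain. For arbitrary analyzers, we do not know the optimal dependence on $\gamma$. Theorem 3 also requires $\delta$ to be very small in terms of $\varepsilon$. For larger $\delta$, if only the MSE is prescribed, subsampling trades variance for messages, and we have not determined the best trade-off. Our bounds for bits and for messages differ by a factor $\log(e/\varepsilon)$ in one term. Finally, since users holding $0$ are no longer silent, running the protocol once per bucket does not give an efficient histogram protocol.

## Appendix A. Missing Proofs from Sections 3 and 4

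### A.1 Proof of Lemma 6

The mass function of $Z_s$ is $f_s(z)\propto e^{-\theta_sz}\prod_{i=1}^{r_s-1}(z+i)$, which we extend to real $z>0$. For $z\ge r_s/(8\theta_s)$,
$$|(\log f_s)'(z)|\le8\theta_s,\qquad|(\log f_s)''(z)|\le r_s/z^2\le4\theta_s^2.$$
Let $f(y)=\prod_sf_s(y_s)$. Call an integer vector $y$ *good* if $y_s\ge(r_s/8+1)/\theta_s$ for all $s$.

Fix a good $y$ and let $g=\nabla\log f(y)$, so that $|\langle g,x\rangle|\le8\|x\|$ for all $x$. If $\|x\|\le1$, the derivative bounds hold on the segment from $y$ to $y-x$. Taylor's theorem gives
$$\big|\log f(y-x)-\log f(y)+\langle g,x\rangle\big|\le2\|x\|^2.$$
Consequently $f(y-x)/f(y)$ is at least $e^{-10}$ and equals $1-\langle g,x\rangle+O(\|x\|^2)$.

Now average over $x=X$ and over $x=X'$. The probabilities $\Pr[X+Z=y]$ and $\Pr[X'+Z=y]$ are both at least $e^{-10}f(y)$, and they differ by
$$O\big(\|\mathbb EX-\mathbb EX'\|+\mathbb E\|X\|^2+\mathbb E\|X'\|^2\big)\,f(y).$$
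So their ratio lies in $[e^{-a},e^a]$ for an $a$ of the stated order.

It remains to bound the probability of a vector that is not good. If $X+Z$ is not good, then $Z_s<(r_s/8+2)/\theta_s\le r_s/(4\theta_s)$ for some $s$. The same holds for $X'+Z$. Since $\mathbb Ee^{-\theta_sZ_s}=(1+e^{-\theta_s})^{-r_s}$, Markov's inequality gives
$$\Pr\Big[Z_s\le\frac{r_s}{4\theta_s}\Big]\le\Big(\frac{e^{1/4}}{1+e^{-1/2}}\Big)^{r_s}\le e^{-r_s/5}.$$
A union bound over $s$ completes the proof. ∎

### A.2 Proof of Lemma 9

**Change of basis.** For a multiset $v$ and a symbol $s$, define
$$c_s(v)=\frac1s\sum_{s'\text{ in the subtree rooted at }s}s'\,v_{s'}.$$
This is an integer, because all descendants of $s$ are multiples of $s$. The map $v\mapsto(c_s(v))_s$ is linear. It is injective, because $sv_s=sc_s(v)-\sum_{s'\text{ child of }s}s'c_{s'}(v)$. The root coordinate $c_1(v)$ is the sum of $v$.

We have $c_s(A_s)=1$. For $s'\ne s$ we have $c_{s'}(A_s)=0$, since the subtree at $s'$ contains both symbols of $A_s$ or neither. Hence the coordinates $c_s(F)$, $s\ne1$, are independent $\mathrm{NB}(r_s,e^{-\theta_s})$ variables.

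Both sides of (a) have root coordinate $a+1$, so it suffices to compare the other coordinates. For $s\ne1$, let
$$X_s=c_s(\mathrm{Sig}(1)+\mathrm{Enc}(a))-o_s,\qquad X'_s=c_s(\mathrm{Sig}(0)+\mathrm{Enc}(a+1))-o_s.$$
The common offsets are $o_s=0$ for digits, $o_{u_i}=\lfloor a/u_i\rfloor$, and $o_{-K}=\lfloor\max\{-a/K,0\}\rfloor$. Note that $\mathrm{Sig}(1)$ contributes nothing to these coordinates.

**Digits.** Here $c_s$ counts the copies of $s$. An encoding contains at most $12$ digits, and the burst contains none. The shares $y,y'$ are uniform for every $a$, so $\mathbb EX_s=\mathbb EX_s'$.

**The symbols $u_i$, $1\le i\le6$.** The only messages of $\mathrm{Enc}(a)$ outside the subtree at $u_i$ are its digits of level below $i$. Let $\Lambda_i$ be their sum. Then $|\Lambda_i|<2b^i$, the mean of $\Lambda_i$ does not depend on $a$, and
$$c_{u_i}(\mathrm{Enc}(a))=(a-\Lambda_i)/u_i.$$
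So both encodings contribute $o_{u_i}+O(1)$. The burst contributes $-K/u_i$. Therefore
$$|\mathbb EX'_{u_i}-\mathbb EX_{u_i}|=\frac1{b^i}\Big(1-\frac K{K+2}\Big)\le\frac2{Kb}.$$

**The symbol $-K$.** An encoding contributes $\max\{-t,0\}=o_{-K}+O(1)$, and the burst contributes $1$. Couple $\mathrm{Enc}(a)$ and $\mathrm{Enc}(a+1)$ by using the same $y$. Then $t$ increases by one if the share $y'$ of $\mathrm{Enc}(a)$ equals $\max I$, which has probability $1/K$. Otherwise $t$ is unchanged. Hence $|\mathbb EX'_{-K}-\mathbb EX_{-K}|\le2/K$.

**Applying Lemma 6.** With our choice of $\theta_s$, the three cases give $\|\mathbb EX-\mathbb EX'\|\le14\kappa\eta$. Let $B$ be the indicator that $\mathrm{Sig}(0)$ is the burst. Since $b^3=\sqrt K$, they also give
$$\|X\|=O(\kappa\eta K^{3/2}),\qquad\|X'\|=O(\kappa\eta K^{3/2})+B\cdot O(\kappa\eta K^2).$$
By (3), for small $\kappa$ both norms are at most $1$, all $\theta_s$ are at most $1/2$, and $r\ge16$. Since $\mathbb EB\le1/K$,
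$$\mathbb E\|X\|^2+\mathbb E\|X'\|^2=O(\kappa^2\eta^2K^3)=O(\kappa\eta).$$
Finally, $\sum_se^{-r_s/5}\le7e^{-r/5}+6be^{-rb/5}=O(e^{-r/5})$. Lemma 6 now proves (a).

For (b), recall that $W$ consists of $N\sim\mathrm{NB}(r,e^{-\tau})$ independent samples of $\mathrm{Enc}(0)$. Lemma 6 in one dimension, with $X=0$ and $X'=1$, gives $N\approx_{O(\tau),e^{-r/5}}N+1$. Post-processing gives (b). ∎

### A.3 Proof of Lemma 10

We take $\kappa$ small enough that $\eta_1,\tau_1\le1/2$. Let $q=1/(d+1)$.

A uniform permutation of $d+1$ elements arises from a uniform permutation of $d$ elements as follows. With probability $q$, independently of the old permutation, the new element becomes a fixed point. Otherwise it is inserted into a cycle, after a uniformly chosen old element. By Observation 5, this writes
$$\mu^0_{d+1,m}=(1-q)\mu'+q\mu''.$$
Both $\mu'$ and $\mu''$ are obtained from $\mu:=\mu^1_{d,m}$ by replacing the user's $\mathrm{Sig}(1)$ by $\mathrm{Sig}(0)$ and changing the jumps. In $\mu'$, one jump of some size $k$ becomes a jump of size $k+1$. In $\mu''$, a jump of size $1$ is added. (If $d=0$, only $\mu''$ occurs.)

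Condition on the jump sizes and on the chosen jump. All other messages are independent of the user's signal, of the encoding of that jump, and of $F$. So Lemma 9(a) with $a=k$ gives $\mu\approx_{\eta_1,\delta_1}\mu'$.

For $\mu''$, first add a sample of $\mathrm{Enc}(0)$ using Lemma 9(b). Then apply Lemma 9(a) with $a=0$. By (2), $\mu\approx_{\eta_1+\tau_1,\delta_2}\mu''$ with $\delta_2=2e\delta_1$.

For any event $E$, we therefore have
$$\mu^0_{d+1,m}(E)\le e^{\eta_1}(1-q+qe^{\tau_1})\,\mu(E)+\delta_2\le e^{\eta_1+2q\tau_1}\mu(E)+\delta_2.$$
In the other direction, convexity of the exponential gives
$$\mu^0_{d+1,m}(E)\ge e^{-\eta_1}(1-q+qe^{-\tau_1})\,(\mu(E)-\delta_2)_+\ge e^{-\eta_1-q\tau_1}(\mu(E)-\delta_2)_+.$$
This proves the first relation.

The second relation follows from the same argument for the negative jumps. There we use Lemma 9(a) with $a=-k-1$ for a lengthened jump and with $a=-1$ for a new jump. ∎

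### A.4 Proof of Theorem 11

Let $w_{d,m}=(1-p)^2p^{d+m}$. When the remaining user holds $x$, the view has law $P^x=\sum_{d,m\ge0}w_{d,m}\mu^x_{d,m}$.

Fix an event $E$. We apply Lemma 10 and use $w_{d,m}=e^{\varepsilon'}w_{d+1,m}$ and $e^{2\tau_1/d}\le1+4\tau_1/d$ for $d\geq 1$. This gives
$$P^1(E)\le e^{\varepsilon'+\eta_1}\big(P^0(E)+4\tau_1\Sigma\big)+\delta_2,\qquad\text{where }\ \Sigma=\sum_{d\ge1,\,m\ge0}\frac{w_{d,m}}d\,\mu^0_{d,m}(E).\tag{4}$$

To bound $\Sigma$, let $h=\lceil1/\varepsilon\rceil$, so that $\sum_{j\le h}1/j=O(H)$. For $0\le i<h$, Lemma 10 links the consecutive terms of the sequence
$$\mu^0_{d,m},\ \mu^1_{d,m+1},\ \mu^0_{d+1,m+1},\ \dots,\ \mu^0_{d+i,m+i}.$$
The exponents add up to at most $2h\eta_1+O(\tau_1H)=O(\kappa)$, which is at most $1$. By (2),
$$\mu^0_{d,m}(E)\le e\,\mu^0_{d+i,m+i}(E)+O(h\delta_2).$$
Also $w_{d,m}\le e^2w_{d+i,m+i}$, because $i\varepsilon'\le1$. Averaging over $i$, we obtain
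$$\Sigma\le\frac{e^3}h\sum_{d\ge1,\,m\ge0}\ \sum_{i=0}^{h-1}\frac{w_{d+i,m+i}\,\mu^0_{d+i,m+i}(E)}{d}+O(h\delta_2)\sum_{d\ge1}\frac{(1-p)p^d}d.$$
In the first sum, a given pair $(d+i,m+i)$ occurs with at most $h$ distinct values of $d$, so its total coefficient is $O(H)$. The second sum equals $(1-p)\log\frac1{1-p}=O(\varepsilon H)$. Hence
$$\Sigma\le O(\varepsilon H)\,P^0(E)+O(H\delta_2).$$

Since $\tau_1H=O(\kappa\gamma)$, inequality (4) becomes
$$P^1(E)\le e^{\varepsilon'+O(\kappa\eta)}P^0(E)+O(\delta^{1/(5\kappa)}).$$
Recall that $\varepsilon'+\eta=\varepsilon$ and $\delta<1/2$. For a small enough absolute constant $\kappa$, the right side is thus at most $e^\varepsilon P^0(E)+\delta$.

Lemma 10 and the weights $w_{d,m}$ are unchanged when we swap the inputs $0,1$ together with the indices $d,m$. So the reverse inequality holds as well. ∎

## Appendix B. Lower Bound for General Protocols

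Consider an $(\varepsilon,\delta)$-DP protocol with MSE at most $\alpha$, where $\alpha\ge1$. Suppose that $\mathbb E|R_x|\le1+M/n$ for both $x$, where $M\ge0$. Put $\lambda=M+8\alpha$.

Let $P_k$ be the law of the view when exactly $k$ users hold $0$. By (2), for every event $E$,
$$P_k(E)\le e^{\varepsilon k}(P_0(E)+k\delta),\qquad P_0(E)\le e^{\varepsilon k}(P_k(E)+k\delta).\tag{5}$$

### B.1 The Structure of Accurate Protocols

We begin with a standard overlap bound (cf. Balle et al., 2019; Ghazi et al., 2020b; Shvets, 2026). Write $p_x(v)=\Pr[R_x=v]$. Draw the inputs independently and uniformly. Even an analyzer that sees each user's output separately has mean squared error at least
$$\frac n2\sum_v\frac{p_0(v)p_1(v)}{p_0(v)+p_1(v)},$$
which is the expected posterior variance of the sum. Hence
$$\sum_v\min\{p_0(v),p_1(v)\}\le4\alpha/n.\tag{6}$$

After renaming the inputs, we may assume that $p_1(\emptyset)\le p_0(\emptyset)$. Then $p_1(\emptyset)\le4\alpha/n$, and so
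$$\mathbb E(|R_1|-1)_+\le(M+4\alpha)/n.\tag{7}$$

Let $S=\{s:p_1(\{s\})>p_0(\{s\})\}$, and let $U$ count the messages that lie in $S$. By (6) and (7), $R_1$ is a single message from $S$ except with probability at most $\lambda/n$. For every integer $j\ge1$, it follows that
$$P_0(U\le n-j)\le(e\lambda/j)^j.\tag{8}$$
By (7) and Markov's inequality, under $P_k$ we also have
$$\Pr[\text{the users holding }1\text{ send at most }n-k+2\lambda\text{ messages}]\ge1/2.\tag{9}$$

**Lemma 12.** *For each $\varepsilon_0>0$ there is $c_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $n\ge L$, then $M+8\alpha\ge c_0L$.*

*Proof.* Suppose that $\lambda<c_0L$ for a small $c_0$. By Markov's inequality and (6), $R_0$ has no message in $S$ with probability at least $1-\frac{1+M/n}2-\frac{4\alpha}n\ge\frac14$.

Let $A=4e(4e^{\varepsilon_0})^2$, $j=\lceil A\lambda\rceil$ and $k=2j$. Then $k\le n$ for small $c_0$. By (9), $P_k(U\le n-j)\ge4^{-k}/2$. Combining this with (5) and (8) gives
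$$\tfrac12(4e^{\varepsilon_0})^{-2j}\le(e/A)^j+2j\delta.$$
The first term on the right is at most half of the left side. Hence $L=O_{\varepsilon_0}(j)=O_{\varepsilon_0}(\lambda)$, a contradiction for small $c_0$. ∎

*Proof of Corollary 4.* By increasing $\delta$, we may assume that $L=\Theta(\log n)$. Apply Lemma 12 with $M=0$ and with $\alpha$ equal to the larger of $1$ and the MSE. ∎

### B.2 Proof of Theorem 3

Let $c_1$ and $\varepsilon_1$ be small absolute constants, and let $C_\varepsilon$ be large in terms of these and of $\varepsilon$. If $\varepsilon\ge\varepsilon_1$, Lemma 12 gives $M\ge c_0L/2$, which suffices.

So let $\varepsilon<\varepsilon_1$, and suppose for contradiction that $M<c_1L/\varepsilon^{2/3}$. Then $\lambda\le2c_1L/\varepsilon^{2/3}$. Moreover, $\lambda/n$ is as small as we wish in terms of $\varepsilon$. Set
$$\beta=\varepsilon^{1/3},\qquad k=\Big\lfloor\frac L{10\varepsilon}\Big\rfloor,\qquad j=\Big\lfloor\frac L{100\varepsilon^{2/3}}\Big\rfloor.$$
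Then $L/(20\varepsilon)\le k\le n$, $\ 4j<k$, $\ \beta j\ge1$, and $j\ge\max\{e^2\lambda,L\}$.

**Case I: $\Pr[R_0\ne\emptyset]\le\beta$.** We can generate $R_0$ by declaring the user *active* with probability exactly $\beta$. Inactive users send nothing, and active users send at most $(1+M/n)/\beta$ messages in expectation.

Let $m=\lfloor\beta(k-4j)\rfloor$, so that $0\le\beta k-m\le5\beta j$. We use the standard bounds
$$\Pr[\mathrm{Bin}(k,\beta)=m]\ge\frac{e^{-k\,\mathrm{KL}(m/k\,\|\,\beta)}}{k+1},\qquad\mathrm{KL}(x\|\beta)\le\frac{(x-\beta)^2}{\beta(1-\beta)}.$$
They show that, among $k$ users holding $0$, exactly $m$ are active with probability at least
$$\frac{e^{-50\beta j^2/k}}{k+1}\ge\frac{e^{-L/10}}{k+1}.$$

Given this event, these users send at most $(k-4j)(1+M/n)\le k-3j$ messages in expectation. By Markov's inequality, they send at most $k-2j$ messages with probability at least $1/k$. Together with (9), this gives
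$$P_k(U\le n-j)\ge\frac{e^{-L/10}}{2k(k+1)}.$$
On the other hand, (8) gives $P_0(U\le n-j)\le e^{-j}\le\delta$. Now (5) yields $e^{4L/5}\le2k(k+1)^2$, which is false for $L\ge C_\varepsilon$.

**Case II: $\Pr[R_0\ne\emptyset]>\beta$.** Let $\ell=\lceil4/\beta\rceil$. Since $\mathbb E|R_0|\le2$, we have $\Pr[1\le|R_0|\le\ell]\ge\beta/2$.

Let $\mu$ be the law of the message in $R_1$, given that $|R_1|=1$. For a tuple $y$ of $i$ messages, let $q(y)$ be the probability that a uniformly random ordering of $R_0$ begins with $y$. For each $i$, these probabilities sum to at most $1$. Call $y$ *rare* if $1\le i\le\ell$ and
$$n^i\mu^{\otimes i}(y)\le(L/\ell)\,q(y).$$

*Case II(a): $R_0$ contains a rare tuple with probability at least $\beta/4$.* Let $V$ be the largest number of disjoint rare tuples in the view.

Under $P_0$, the expected number of rare tuples formed by users who send one message is at most $\ell\cdot L/\ell=L$. By (7), the other users send at most $2\lambda$ messages in expectation. So $\mathbb EV\le L+2\lambda\le k\beta/16$, and $P_0(V\le k\beta/8)\ge1/2$.

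Under $P_k$, the variable $V$ stochastically dominates $\mathrm{Bin}(k,\beta/4)$. The Chernoff bound gives $P_k(V\le k\beta/8)\le e^{-k\beta/32}\le\delta$. Now (5) yields $1/2\le(k+1)e^{-9L/10}$, which is again false.

*Case II(b): $R_0$ contains a rare tuple with probability less than $\beta/4$.* We will contradict the bound on the MSE. Let $\rho=\beta/(4\ell)$. For some $1\le t\le\ell$, with probability at least $\rho$, the output $R_0$ has exactly $t$ messages and contains no rare tuple. Call such an output *disguised*. If $t\ge2$, the bound on $\mathbb E|R_0|$ forces $p_0(\emptyset)\ge\rho-M/n\ge\rho/2$.

We first show that a disguised output is hard to detect among samples from $\mu$. Let $\pi$ be the law of a random ordering of $R_0$, given that $R_0$ is disguised. Let $\pi_i$ be its marginal on $i$ coordinates. No tuple in the support of $\pi_i$ is rare, so on this support
$$\pi_i(y)\le\frac{q(y)}\rho\le\frac{\ell n^i}{\rho L}\,\mu^{\otimes i}(y).$$

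Randomly permute a sample from $\pi$ together with $N-t$ independent samples from $\mu$, where $N\ge n/4$. The density of the result with respect to $\mu^{\otimes N}$ is the average of $\pi(y_J)/\mu^{\otimes t}(y_J)$ over the $t$-subsets $J$ of positions. Let $J,J'$ be independent uniform $t$-subsets. Squaring the density and integrating out the positions outside $J\cap J'$ bounds the $\chi^2$-divergence by
$$\sum_{i=1}^t\Pr[|J\cap J'|=i]\sum_y\frac{\pi_i(y)^2}{\mu^{\otimes i}(y)}\le\sum_{i=1}^t\binom ti\Big(\frac tN\Big)^i\frac{\ell n^i}{\rho L}=O_\varepsilon(1/L).\tag{10}$$

We need one more fact. Among $N'$ users with the same input, condition one user's output on an event of probability $\rho'$. This multiplies the law of the unordered collection of their outputs by $N''/(N'\rho')$, where $N''\sim\mathrm{Bin}(N',\rho')$ counts the outputs in the event. So the law changes by at most $(N'\rho')^{-1/2}$ in total variation.

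Now compare $P_{m+t}$ with $P_m$, for $n/4\le m\le n/2$. The two datasets differ in $t$ users. Under $P_{m+t}$, condition one of these users to be disguised and the other $t-1$ to send nothing. Under $P_m$, condition each of them to send exactly one message. Applying the preceding fact one user at a time, the total cost is $O_\varepsilon(n^{-1/2})$.

By Chebyshev's inequality, except with probability $O(1/n)$, at least $n/4$ of the common users holding $1$ send exactly one message. Condition on the set of these users and on the outputs of all other common users. What remains is the situation of (10). Hence
$$d_{TV}(P_{m+t},P_m)=O_\varepsilon(L^{-1/2}).$$

Take $\lceil6\sqrt\alpha\rceil$ such steps, starting from $m=\lceil n/4\rceil$. We obtain two datasets whose sums differ by at least $6\sqrt\alpha$ and whose views are at distance $O_\varepsilon(\sqrt{\alpha/L})<1/2$. But on each dataset the error is below $3\sqrt\alpha$ with probability at least $8/9$. So the distance is at least $7/9$, a contradiction. ∎

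## Appendix C. Lower Bound for Summing Protocols

We prove Theorem 2. Suppose that $\mathbb E|R_x|\le1+M/n$ for both $x$, where $M\ge0$. It suffices to show that
$$\max\{M,L\}=\Omega\big(L(\eta^{-2/3}+H/\gamma)\big).\tag{11}$$
Indeed, if $\eta^{-2/3}+H/\gamma$ exceeds a large constant, the maximum in (11) must be $M$. Otherwise $\varepsilon=\Omega(1)$ and the MSE is $O(1)$, so Lemma 12 gives $M=\Omega(L)$ once $C$ is large.

To prove (11), we may enlarge $M$ so that $M\ge L$. We may also assume that $M\le L/\eta$, since $\eta^{-2/3}+H/\gamma\le2/\eta$. The hypotheses then give $H=O(L)$. By taking $C$ large, we can make $\delta^{1/4}$ and $HM/n$ smaller than any fixed multiple of $\eta^2$.

Put $\theta=c_2L/M$ for a small absolute constant $c_2\le1/6$. We will show that $\theta=O(\gamma/H)$ and $\theta=O(\eta^{2/3})$.

### C.1 Tilting the Protocol

The *error of a user* is the total value of that user's messages minus the input. On a constant dataset, the $n$ errors are i.i.d. and their sum has law $\mathrm{CP}(\nu)$. The characteristic function of this law has no zeros, so it has a unique continuous $n$-th root that equals $1$ at the origin. Thus on either input the error $\xi$ of a user has law $\mathrm{CP}(\nu/n)$. In particular,
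$$\Pr[\xi\ne0]=O(H/n),\qquad\sum_{k\ne0}\big|n\Pr[\xi=k]-\nu(k)\big|=O(H^2/n).\tag{12}$$

Let $T(v)=|v|$, and let $V(v)$ count the messages of $v$ whose value is not $1$. On input $1$, an empty output has error $-1$, so $\Pr[R_1=\emptyset]\le2/n$. It follows that $\mathbb E(|R_1|-1)_+=O(M/n)$. Together with (12), this gives $\mathbb EV(R_1)=O(M/n)$.

We consider two weight functions $g$ on a user's output. Each comes with rates $\bar\nu$.

- **The $T$-tilt.** Here $g=e^{-\theta(T-1)}$. We set $\bar\nu(-1)=e^\theta\nu(-1)$, and $\bar\nu=\nu$ elsewhere.
- **The $V$-tilt.** Here $g=e^{-\theta V}$. We set $\bar\nu(k)=e^{-\theta}\nu(k)$ for $k\le-2$, and $\bar\nu=\nu$ elsewhere.

In both cases, $g(R_1)\le\bar\nu(k)/\nu(k)$ whenever the error is $k\ne0$. For the $T$-tilt, this holds because only the empty output has $g>1$. For the $V$-tilt, it holds because an output of negative total value has $V\ge1$.

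Let $z_x=\mathbb Eg(R_x)$ and $\sigma=\log(z_0/z_1)$. The bounds above give $z_1=1\pm O(\theta M/n)$. Hence $|\log z_1|\le\eta$, and $z_1^n\ge\delta^{1/4}$ for small $c_2$. Also $e^{-2\theta}\le z_0\le e^\theta$, where the lower bound is Jensen's inequality.

**Lemma 13.** *Fix either tilt. Let $D\sim\mathrm{CP}(\omega)$ for any summable $\omega\ge\bar\nu$, and let $\zeta=\eta^2/100$. For every $E\subseteq\mathbb Z$,*
$$\Pr[D\in E]\le e^{\varepsilon+\sigma}\Pr[D-1\in E]+\zeta,\tag{13}$$
$$\Pr[D-1\in E]\le e^{\varepsilon-\sigma}\Pr[D\in E]+\zeta.\tag{14}$$

*Proof.* Let $P$ and $Q$ be the laws of the view on $(1,\dots,1)$ and on $(0,1,\dots,1)$. Let $\Phi$ be the product of $g$ over the $n$ users. Since $T$ and $V$ are additive, $\Phi$ is a function of the view. We have $\mathbb Eg(R_1)^2\le1+O(1/n)$ and $g\le e^\theta$. So $\mathbb E\Phi^2=O(1)$ under both laws.

For any event $A$, privacy and the Cauchy–Schwarz inequality give
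$$\mathbb E_P[\Phi1_A]-e^\varepsilon\mathbb E_Q[\Phi1_A]\le\sum_v\Phi(v)\,(P(v)-e^\varepsilon Q(v))_+\le\sqrt{\delta\,\mathbb E_P\Phi^2}.$$
The same holds with $P$ and $Q$ swapped. Define the probability measures $P'=\Phi P/z_1^n$ and $Q'=\Phi Q/(z_0z_1^{n-1})$. Then
$$P'(A)\le e^{\varepsilon+\sigma}Q'(A)+O(\delta^{1/4}),\qquad Q'(A)\le e^{\varepsilon-\sigma}P'(A)+O(\delta^{1/4}).$$

The measures $P'$ and $Q'$ are the laws of the view when each user independently samples an output reweighted by $g/z_x$. A reweighted user has nonzero error with probability $O(H/n)$. Let $\xi'$ be the reweighted error on input $1$. By (12) and the bound on $g(R_1)$,
$$\sum_{k\ne0}\big(n\Pr[\xi'=k]-\bar\nu(k)\big)_+=O(HM/n).$$

We now use Poisson approximation (Le Cam, 1960): a sum of $n$ independent copies of $\xi'$ is within total variation $n\Pr[\xi'\ne0]^2$ of the compound Poisson law with rates $n\Pr[\xi'=k]$. Changing the rates costs at most their $\ell_1$-distance, and changing the input of one user changes the law of the total error by $O(H/n)$. So under both $P'$ and $Q'$, the total error is within $O(HM/n)$ of $\mathrm{CP}(\nu')$, where $\nu'(k)=\min\{n\Pr[\xi'=k],\bar\nu(k)\}$.

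Take $A$ to be the event that the analyzer's output minus $n$ lies in $E$. This proves (13) and (14) for $D\sim\mathrm{CP}(\nu')$ and all $E$. Both inequalities are preserved when we add an independent $\mathrm{CP}(\omega-\nu')$ variable to $D$. ∎

### C.2 Proof of Theorem 2

Let $\beta=\Pr[R_0\ne\emptyset]$. We apply Lemma 13 three times.

**Step 1: $\theta\beta=O(\eta)$.** Use the $V$-tilt with $\omega=\nu$, so that $D\sim\mathrm{DLap}(\varepsilon')$. We have $\Pr[D=0]=e^{\varepsilon'}\Pr[D=1]\ge\varepsilon/5$. So (13) with $E=\{0\}$ gives $\sigma\ge-O(\eta)$.

A nonempty output of total value $0$ has $V\ge1$. Hence $z_0\le1-(1-e^{-\theta})(\beta-O(H/n))$. Since $|\log z_1|\le\eta$, we conclude that $\theta\beta=O(\eta)$.

**Step 2: $\theta=O(\gamma/H)$.** Use the $V$-tilt with $\omega=\bar\nu$. Then $D=G-Y$, where $G\sim\mathrm{NB}(1,p)$ and $Y\ge0$ is the total magnitude of the negative jumps. Therefore
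$$\Pr[D=0]=(1-p)\,\mathbb Ep^Y,\qquad\Pr[D=-1]=\frac{1-p}p\big(\mathbb Ep^Y-\Pr[Y=0]\big).$$
Since $\bar\nu\le\nu$, we have $\mathbb Ep^Y\ge1/(1+p)$, and so $\Pr[D=0]\ge\varepsilon/6$. Moreover,
$$\frac{\Pr[Y=0]}{\mathbb Ep^Y}=\exp\Big(-\sum_{k\ge1}\bar\nu(-k)p^k\Big)=(1-p^2)e^{\psi},\qquad\psi=(1-e^{-\theta})\sum_{k\ge2}\frac{p^{2k}}k.$$
The terms with $2\le k\le2/\varepsilon$ show that $\psi=\Omega(\theta H)$. Using $e^\psi\ge1+\psi$ and $p^{-2}-1\ge2\varepsilon'$, we get
$$\frac{\Pr[D=-1]}{\Pr[D=0]}\le p\,(1-2\varepsilon'\psi).$$
Apply (14) with $E=\{-1\}$, and recall from Step 1 that $\sigma\ge-O(\eta)$. The result is $1\le e^{O(\eta)}(1-2\varepsilon'\psi)+O(\eta)$. Hence $\varepsilon\psi=O(\eta)$, that is, $\theta=O(\gamma/H)$.

**Step 3: $\theta=O(\eta^{2/3})$.** Use the $T$-tilt with $\omega=\bar\nu$. Then $D=D_0-N$, where $D_0\sim\mathrm{DLap}(\varepsilon')$ and $N$ is an independent Poisson variable of mean $O(\theta)$.

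Given $N=0$, the ratio $\Pr[D\le0]/\Pr[D\le-1]$ equals $e^{\varepsilon'}$. Given any other value of $N$, it is at least $1$. Thus
$$\Pr[D\le0]\ge e^{\varepsilon'}\Pr[D\le-1]-O(\varepsilon\theta).$$
Here $\varepsilon\theta=O(\eta)$ by Step 2, and $\Pr[D\le-1]\ge p/(1+p)\ge1/4$. So (14) with $E=\{-1,-2,\dots\}$ gives $\sigma\le O(\eta)$. Hence $z_0\le1+O(\eta)$.

If $\beta=0$, then $z_0=e^\theta$ and so $\theta=O(\eta)$. If $\beta\ge1/6$, then $\theta=O(\eta)$ by Step 1.

Suppose that $0<\beta<1/6$. Apply Jensen's inequality conditionally on $R_0\ne\emptyset$, and use $e^{-y}\ge1-y+\min\{y,y^2\}/e$ for $y\ge0$. This gives
$$z_0\ge e^\theta\Big(1-\beta+\beta e^{-\theta(1+M/n)/\beta}\Big)\ge1-\theta^2+\frac1e\min\Big\{\theta,\frac{\theta^2}\beta\Big\}-O(M/n).$$
Since $\theta,\beta\le1/6$, the term $\theta^2$ is at most one sixth of the minimum. So the minimum is $O(\eta)$. Either $\theta=O(\eta)$, or, by Step 1,
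$$\theta^3=\theta\beta\cdot\frac{\theta^2}\beta=O(\eta^2).$$
In every case $\theta=O(\eta^{2/3})$.

Since $M=c_2L/\theta$, Steps 2 and 3 prove (11), and with it Theorem 2. ∎
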